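\documentclass[11pt,oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Xan}{X^{\mathrm{an}}}
\DeclareMathOperator{\MA}{MA}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Discretized non-Archimedean Monge-Amp\`ere equations]
{Convergence rates for discretized non-Archimedean Monge-Amp\`ere equations
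and quantitative stability of semipositive metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Semi-discrete optimal transport from a lattice polytope is the toric case of a
discretization scheme for the non-Archimedean Monge-Amp\`ere equation. We prove
that this scheme converges uniformly at the rate $h\log(1/h)$, where $h$ is the
spatial resolution, on every normal, geometrically integral polarized variety
over a complete discretely valued field with perfect residue field. The measure
is only required to live on a set which is compact for a natural distance and in
which divisorial points are dense. The limit is the continuous solution whenever
one exists, so the rate applies to the solutions of Boucksom, Favre and Jonsson.
As a bound valid for all such measures, it is optimal in dimension $n\geq3$. The
main step is to show that, on these measures, the inverse of the Monge-Amp\`ere
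operator is Lipschitz from the Wasserstein distance $W_p$ to $L^p$ for
$2<p<\infty$, with a constant depending only on $n$ and $p$. For smooth varieties
in residue characteristic zero we deduce the existence of continuous solutions
for measures on countable unions of skeleta having a finite moment of order
$p>\max(n,2)$.
\end{abstract}
\maketitle

\section{Introduction}

The \emph{non-Archimedean Monge-Amp\`ere equation} was proposed by Kontsevich and
Tschinkel as an analog of the Calabi-Yau equation (see \cite{bfj15}). It has
since been used in arithmetic dynamics \cite{yz} and in the study of degenerating
Calabi-Yau manifolds \cite{li}. For toric metrics it is the equation of optimal
transport from a polytope, and replacing its right hand side by a finite sum of
Dirac masses gives \emph{semi-discrete optimal transport} \cite{kmt}. Berman
\cite{be} obtained convergence rates for the latter scheme by viewing convex
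functions as metrics on a line bundle over a toric variety. The aim of this paper
is to dispense with the torus action. We determine the worst-case rate of
convergence for general polarized varieties, with constants that depend on the
variety only through its dimension and a natural distance function.

\subsection{Background}

Let $K$ be a complete discretely valued field with perfect residue field, for
example $\mathbb{C}((t))$ or a $p$-adic field. We fix a normal, geometrically
integral projective variety $X$ over $K$ of dimension $n\geq1$ and an ample line
bundle $L$ on $X$. Let $\Xan$ be the Berkovich space of $X$ and $\cC$ the set of
continuous semipositive metrics on $L$, in additive notation. Subtracting a
reference metric, we regard metrics as functions on $\Xan$. Each $\phi\in\cC$ has
a Monge-Amp\`ere measure $\MA(\phi)$, introduced in \cite{cl} and normalized here
to have mass one. The equation in question is
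\begin{equation}\label{eq:ma}
\MA(\phi)=\mu .
\end{equation}
A solution in $\cC$ is unique up to a constant \cite{yz}. We refer to the case
where $X$ is smooth and $K$ has residue characteristic zero as the
\emph{standard case}. In that case a solution exists for every probability
measure $\mu$ supported on a \emph{skeleton}, that is, on the dual complex of a
model with simple normal crossings. This is the theorem of Boucksom, Favre and
Jonsson \cite{bfj15}, with an algebraicity assumption removed in \cite{bgjkm}.

The line bundle $L$ determines a distance on $\Xan$, with values in $[0,\infty]$:
\begin{equation}\label{eq:d}
d(x,y):=\sup_{\phi,\psi\in\cC}\big((\phi-\psi)(x)-(\phi-\psi)(y)\big).
\end{equation}
We call $\Gamma\subset\Xan$ \emph{admissible} if $(\Gamma,d)$ is a compact metric
space, with finite distances, in which the divisorial points are dense. Its
diameter is denoted by $R$. Finite sets of divisorial points are admissible
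(Lemma \ref{lem:finite}). In the standard case so is every skeleton, since on
each face $d$ is at most a constant times the Euclidean distance
\cite[Section 6]{bfj16}. For probability measures on $\Gamma$ and
$1\leq p\leq\infty$ we set
\[
W_p(\mu_0,\mu_1):=\inf_\pi\|d\|_{L^p(\pi)},
\]
where $\pi$ ranges over the couplings of $\mu_0$ and $\mu_1$.

\subsubsection{Discretization using point clouds}

Let $\mu$ be a probability measure on an admissible set $\Gamma$. Choose distinct
divisorial points $x_1,\dots,x_N\in\Gamma$ and disjoint Borel sets
$C_1,\dots,C_N\subset\Gamma$ of positive measure whose union carries $\mu$. Put
\[
\mu_h:=\sum_i\mu(C_i)\delta_{x_i},\qquad h:=\max_i\sup_{x\in C_i}d(x,x_i).
\]
Thus $W_\infty(\mu,\mu_h)\leq h\leq R$. Let $\cE$ be the Monge-Amp\`ere energy,
which is a primitive of $\MA$, and for $t\in\R^N$ set
\begin{equation}\label{eq:S}
S(t):=\sup\{\cE(\psi):\ \psi\in\cC,\ \psi(x_i)\leq t_i\text{ for all }i\}.
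\end{equation}
We will see that the concave function $S(t)-\sum_i\mu(C_i)t_i$ has a maximizer
$t$, unique up to adding a constant. The \emph{discrete solution} is the envelope
\[
\phi_h:=\sup\{\psi\in\cC:\ \psi(x_i)\leq t_i\text{ for all }i\}.
\]
In the standard case $\phi_h$ is just the solution in $\cC$ of
$\MA(\phi_h)=\mu_h$ (Section \ref{sec:limit}).

\subsection{Convergence rates for the discretized equation}

We write $\osc f=\sup f-\inf f$. Unless otherwise indicated, the extrema are
taken over all of $\Xan$.

\begin{thm}\label{thm:rate}
Let $\mu$ be a probability measure on an admissible set of diameter $R$. There is
a bounded metric $\phi_\mu$, unique up to a constant, such that for every
discretization of $\mu$
\[
\osc(\phi_h-\phi_\mu)\leq Cn^2\,h\Big(1+\log\frac Rh\Big),
\]
where $C$ is an absolute constant. If \eqref{eq:ma} has a solution in $\cC$, then
$\phi_\mu$ is that solution.
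\end{thm}

In the standard case, the solution for any measure on a given skeleton is
therefore uniformly approximated, using $N$ points, with error
$O(N^{-1/n}\log N)$. This includes the Lebesgue measure on the essential skeleton
of a degenerating family of Calabi-Yau manifolds. For $n\geq3$ the order
$h\log(1/h)$ cannot be improved uniformly in $\mu$ (Proposition
\ref{prop:sharp}). Outside the standard case we make no claim that $\phi_\mu$ is
always continuous.

\subsection{Quantitative stability for semipositive metrics}

Theorem \ref{thm:rate} rests on the following Lipschitz estimate, which is our
main result. We use the notation
$\|f\|_{p,\nu}:=\inf_{c\in\R}\|f-c\|_{L^p(\nu)}$.

\begin{thm}\label{thm:Lp}
Let $\phi_0,\phi_1\in\cC$ and suppose that the measures $\mu_a=\MA(\phi_a)$ are
supported in an admissible set $\Gamma$. Then, for $2<p<\infty$,
\[
\|\phi_1-\phi_0\|_{p,(\mu_0+\mu_1)/2}\leq10^3\,n\,\frac{p^2}{p-2}\,W_p(\mu_0,\mu_1).
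\]
\end{thm}

The constant does not involve $K$, $X$, $L$ or $\Gamma$. The theorem applies, for
instance, to any two semipositive model metrics over a $p$-adic field. In the
uniform norm we obtain the following, where $W_p=W_p(\mu_0,\mu_1)$.

\begin{thm}\label{thm:unif}
Let $\phi_0,\phi_1$ and $\Gamma$ be as in Theorem \ref{thm:Lp}.
\begin{enumerate}
\item[(a)] With an absolute constant $C$,
\[
\osc(\phi_1-\phi_0)\leq Cn^2\,W_\infty\big(1+\log(R/W_\infty)\big).
\]
\item[(b)] Let $\max(n,2)<p<\infty$ and $o\in\Gamma$. If
$\int d(o,\cdot)^p\,d\mu_a\leq M^p$ for $a=0,1$, then
\[
\osc(\phi_1-\phi_0)\leq C_{n,p}\,M^{n/p}\,W_p^{1-n/p}.
\]
\item[(c)] $\osc(\phi_1-\phi_0)\leq7R^{n/(n+1)}W_1^{1/(n+1)}$.
\end{enumerate}
\end{thm}

The proof also gives a quantitative Hodge index theorem for vertical divisors
(Corollary \ref{cor:hodge}).

\subsection{Measures with unbounded support}

Since (b) does not involve the diameter, it extends the existence theorem of
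\cite{bfj15} to measures which are not supported on any skeleton.

\begin{thm}\label{thm:exist}
In the standard case, let $\mu$ be a Radon probability measure carried by a
countable union of skeleta. Suppose that $\int d(o,\cdot)^p\,d\mu<\infty$ for a
divisorial point $o$ and some $p>\max(n,2)$. Then \eqref{eq:ma} has a solution in
$\cC$.
\end{thm}

\subsection{Proofs by linearization}

In the toric case the mass of a discrete solution at $x_i$ is the volume of a
cell in a fixed polytope. In general there is no such polytope. What survives is
that each mass is a volume on a component of a special fiber, so that its $n$th
root is a concave function of $t$. It is therefore bounded above by its
linearization, which is given by a graph Laplacian $\Delta$.

The masses always add up to one. Hence a perturbation $t+G$ with $\Delta G$ small
can annihilate only a small amount of mass. At a point whose mass stays positive
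for both $t+G$ and $t-G$, the function $G$ satisfies a Lipschitz bound for $d$.
After a truncation this gives a gradient estimate of Calder\'on-Zygmund type for
$\Delta$ in $L^q$, $1<q<2$, with no ellipticity constant. Theorem \ref{thm:Lp} is
the dual estimate, integrated along the segment $(1-s)\mu_0+s\mu_1$.

\subsection{Comparison with previous results}

In the Euclidean setting, \cite{be} gives the rate $h^{1/2^n}$ in $H^1$ for
arbitrary source measures, by means of an inequality of B\l ocki \cite{bl}.
Dimension-free H\"older exponents for Brenier potentials were obtained in
\cite{dm}. Recently these potentials were shown to be Lipschitz stable from $W_2$
to $L^2$ when the fixed measure is uniform on a convex body or belongs to certain
log-concave classes \cite{oai,lm,ru}. The arguments of \cite{oai,ru}, like ours,
differentiate along a path of finitely supported measures.

For general varieties, the best estimates that we know of are the B\l ocki-type
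inequalities of Boucksom and Jonsson \cite{bj}. Tested against Dirac masses, they
yield a rate $h^{\alpha_n}$ with $\alpha_n$ exponentially small in $n$. Theorem
\ref{thm:rate} replaces $\alpha_n$ by $1$, up to a logarithm.

Our method does not reach the endpoint $p=2$ known in the Euclidean case. Taking
$p=2+(1+\log(R/W_2))^{-1}$ in Theorem \ref{thm:Lp} gives it with the loss of one
logarithm. We do not claim that the exponents in (b) and (c) are optimal, and we
do not know whether the logarithm in Theorem \ref{thm:rate} is needed when $n=2$.

Several ingredients are borrowed. The description of the masses as restricted
volumes and the differentiability of $S$ are known in closely related forms
\cite{bfj09,bfj15,bgjkm,mw}. We give a direct proof, which avoids the continuity
of envelopes. Contact sets are used together with the Brunn-Minkowski inequality
in the analysis of the Oliker-Prussner scheme \cite{noz,nez}. Our truncation is a
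partial balayage \cite{gs}, estimated as in \cite{bs}. Its use in place of the
Calder\'on-Zygmund decomposition is an idea that we recall from recent work on
dimension-free weak type bounds for Riesz transforms. The auxiliary equation in
the proof of (c) goes back to Ko\l odziej \cite{ko}, and the condition $p>n$ in
(b) is suggested by the toric estimate \cite[Lemma 2.1]{be}.

\subsection{Organization}

Section \ref{sec:prel} collects the facts that we quote. In Section
\ref{sec:disc} we construct the discrete Monge-Amp\`ere operator. Section
\ref{sec:key} contains the key inequalities, whose proofs are finite dimensional
and use only Proposition \ref{prop:m}. The theorems above are deduced in Section
\ref{sec:proofs}. The last section treats the toric setting and sharpness.

\section{Preliminaries}\label{sec:prel}

\subsection{Non-Archimedean notions}\label{sec:na}

Let $K^\circ$ be the valuation ring, $\tilde K$ the residue field and $\varpi$ a
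uniformizer, with $\log|\varpi|=-1$. Set $H_k=H^0(X,kL)$ and $V=(L^n)$. A
\emph{model} is a normal, flat, projective $K^\circ$-scheme $\cX$ with generic
fiber $X$. If its special fiber is $\sum b_EE$, then each valuation
$b_E^{-1}\ord_E$ defines a \emph{divisorial point} $x_E\in\Xan$.

Let $\cH$ be the set of Fubini-Study metrics $k^{-1}\max_a(\log|s_a|+c_a)$, where
the finitely many $s_a\in H_k$ have no common zero and $c_a\in\Q$. We take the
reference metric in $\cH$. When metrics are regarded as functions, $|s|$ thus
means the pointwise norm of $s$ for the reference metric. The following facts are
standard; see \cite{cl,cld,ber}, and \cite{bfj15,bfj16} in the standard case.

\begin{enumerate}
\item The elements of $\cH$ are the metrics induced by semiample $\Q$-line
bundles $\cL$ on models, extending $L$. The set $\cH$ is stable under maxima and
rational convex combinations, and its uniform closure is $\cC$. Differences of
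elements of $\cH$ span a dense subspace of $C^0(\Xan)$. Divisorial points are
dense in $\Xan$.
\item If $\phi$ is induced by $\cL$, then
$\MA(\phi)=V^{-1}\sum_Eb_E(\cL|_E)^n\delta_{x_E}$. The operator $\MA$ is weakly
continuous under uniform convergence in $\cC$, and
$\MA((1-\lambda)\phi+\lambda\psi)\geq\lambda^n\MA(\psi)$ for $\lambda\in[0,1]$.
\item Any finite set of divisorial points comes from components of a model on
which $L$ extends to an ample $\Q$-line bundle. In particular, there is
$\rho\in\cH$ such that $\MA(\rho)$ charges each of these points.
\item (Locality) For $\phi,\psi\in\cC$, the measures $\MA(\max(\phi,\psi))$ and
$\MA(\phi)$ agree on $\{\phi>\psi\}$.
\item The energy satisfies $\cE(0)=0$ and
$\cE(\psi)\leq\cE(\phi)+\int(\psi-\phi)\MA(\phi)$ on $\cC$.
\end{enumerate}

By point 1, $d$ separates points and defines a topology finer than that of
$\Xan$. The two topologies therefore agree on an admissible set. The next two
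lemmas are well known, and we include the short proofs.

\begin{lem}[Domination]\label{lem:dom}
If $\phi,\psi\in\cC$ and $\psi\leq\phi$ on $\supp\MA(\phi)$, then $\psi\leq\phi$.
\end{lem}

\begin{proof}
Otherwise $\psi(x)>\phi(x)+2\epsilon$ for some divisorial $x$ and $\epsilon>0$.
Take $\rho\in\cH$ with $\MA(\rho)\{x\}>0$ and put
$\psi'=(1-\lambda)\psi+\lambda\rho-\epsilon$. For small $\lambda>0$ we have
$\psi'<\phi$ on $\supp\MA(\phi)$ and $\psi'(x)>\phi(x)$. By points 2 and 4, the
mass of $\MA(\max(\phi,\psi'))$ then exceeds one, which is impossible.
\end{proof}

\begin{lem}\label{lem:finite}
The distance between two divisorial points is finite. For each divisorial $x$
there is a constant $C_x$ such that $\sup\psi\leq\psi(x)+C_x$ for all
$\psi\in\cC$.
\end{lem}

\begin{proof}
Choose $(\cX,\cL)$ as in point 3. After replacing $L$ by a multiple, $\cL$ is a
line bundle. The ring $\bigoplus_kH^0(\cX,k\cL)$ is an excellent normal domain,
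so it is analytically irreducible at its homogeneous maximal ideal. Put
$v_E=b_E^{-1}\ord_E$. The valuations $\sum s_k\mapsto\min_k(v_E(s_k)+k)$ are
divisorial and centered at that ideal. By the Izumi-Rees theorem \cite{hs}, each
of them is bounded by a constant $C$ times any other. Given $0\neq s\in H_k$,
multiply it by a power of $\varpi$ so that $0\leq\min_Ev_E(s)<1$. Then
$0\leq v_E(s)\leq C(1+k)$ for all $E$. Hence $|v_E(s)-v_{E'}(s)|\leq2Ck$, which
gives the first assertion.

By Lemma \ref{lem:dom}, $\sup\psi$ is attained on $\supp\MA(0)$. This is a finite
set of divisorial points, so the second assertion follows from the first.
\end{proof}

\subsection{Algebro-geometric notions}

Let $Z$ be an integral projective variety of dimension $n$ over an algebraically
closed field. Nef classes on $Z$ satisfy the Brunn-Minkowski inequality of
Khovanskii and Teissier \cite[Section 1.6]{la}:
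\begin{equation}\label{eq:bm}
((\alpha+\beta)^n)^{1/n}\geq(\alpha^n)^{1/n}+(\beta^n)^{1/n}.
\end{equation}
This also holds on an integral projective variety over $\tilde K$, because its
geometric components are conjugate.

Let $F=\bigoplus F_k$ be any graded subalgebra of the section ring of a line
bundle on $Z$, and put $\vol(F)=\limsup_k n!\,k^{-n}\dim F_k$. Fujita's
approximation theorem, in the form proved in \cite{kk}, says that for every
$\epsilon>0$ and all sufficiently divisible $k$
\begin{equation}\label{eq:fujita}
\lim_{l\to\infty}n!\,(kl)^{-n}\dim(F_k)^l\geq\vol(F)-\epsilon .
\end{equation}
Here $(F_k)^l$ is the span of the $l$-fold products of elements of $F_k$.

\section{The discrete Monge-Amp\`ere operator}\label{sec:disc}

Fix a finite set $\Sigma=\{x_1,\dots,x_N\}$ of divisorial points. We identify
both functions and measures on $\Sigma$ with vectors in $\R^N$, and write
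$d_{ij}=d(x_i,x_j)$. For $t\in\R^N$ let
\[
\cH_i(t):=\{\phi\in\cH:\ \phi(x_j)-t_j<\phi(x_i)-t_i\text{ for all }j\neq i\},
\qquad
m_i(t):=\sup_{\phi\in\cH_i(t)}\MA(\phi)\{x_i\},
\]
with $m_i(t)=0$ if $\cH_i(t)$ is empty. Set $U_i=\{m_i>0\}$ and
$U=\bigcap_iU_i$. The function $S$ is defined by \eqref{eq:S}.

\begin{prop}\label{prop:m}
The map $m=(m_1,\dots,m_N)$ has the following properties.
\begin{enumerate}
\item[(M1)] Each $m(t)$ is a probability measure. The function $S$ is concave and
$C^1$ with $\nabla S=m$, and $S(t)-\min_it_i$ is bounded above.
\item[(M2)] The function $m_i$ is unchanged when a constant is added to $t$, and
is nondecreasing in $t_j$ for $j\neq i$.
\item[(M3)] The set $U_i$ is open and convex, and $m_i^{1/n}$ is concave on it.
\item[(M4)] If $t\in U_i$ and $t'\in U_j$, then $(t-t')_i-(t-t')_j\leq d_{ij}$.
\item[(M5)] The map $m$ sends $U$ onto the set $\cP_+$ of probability measures
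with support $\Sigma$. Moreover $\phi|_\Sigma\in\overline U$ for all
$\phi\in\cC$.
\end{enumerate}
\end{prop}

\subsection{Proof of (M2), (M3) and (M4)}

Property (M2) is clear. If $\phi\in\cH_i(t)$ and $\rho$ is as in point 3, then
$(1-\lambda)\phi+\lambda\rho\in\cH_i(t)$ for small rational $\lambda>0$. So $U_i$
is the set where $\cH_i(t)$ is nonempty, and it is open.

Let $\phi\in\cH_i(t)$, $\phi'\in\cH_i(t')$ and $\lambda\in(0,1)$. For rational
$\lambda'$ near $\lambda$, the metric $(1-\lambda')\phi+\lambda'\phi'$ lies in
$\cH_i((1-\lambda)t+\lambda t')$. Realize $\phi$ and $\phi'$ on a common model
having a component $E$ with $x_E=x_i$. Then point 2 and \eqref{eq:bm} on $E$ give
(M3).

For (M4), let $i\neq j$ and take $\phi\in\cH_i(t)$ and $\psi\in\cH_j(t')$. It
suffices to add the inequalities $t_i-t_j<\phi(x_i)-\phi(x_j)$ and
$t'_j-t'_i<\psi(x_j)-\psi(x_i)$.

\subsection{The total mass}

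\begin{lem}\label{lem:glue}
Let $\epsilon>0$ and let $\psi\in\cC$ satisfy $\psi\leq t$ on $\Sigma$. There is
$\phi\in\cC$ with $\phi\geq\psi-\epsilon$ on $\Xan$ and $\phi\leq t$ on $\Sigma$,
such that
\[
\phi(x_i)=t_i\quad\text{and}\quad\MA(\phi)\{x_i\}\geq m_i(t)-\epsilon
\qquad\text{whenever }m_i(t)>0 .
\]
In particular $\sum_im_i(t)\leq1$.
\end{lem}

\begin{proof}
For each such $i$ choose an element of $\cH_i(t)$ with mass at least
$m_i(t)-\epsilon$ at $x_i$. Add a real constant to obtain $\phi^i$ with
$\phi^i(x_i)=t_i$. Let $\phi$ be the maximum of $\psi-\epsilon$ and the $\phi^i$.
At $x_i$ the metric $\phi^i$ is strictly larger than the other terms, so locality
applies.
\end{proof}

For the reverse inequality we count sections. Changing the reference metric
translates $t$, and replacing $L$ by a multiple rescales it. So we may assume that
the reference metric is induced by a very ample line bundle $\cL$ on a model
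$\cX$ on which every $x_i$ corresponds to a component.

Call $t$ \emph{generic} if $t_i-t_j\notin\Q$ for $i\neq j$, and fix such a $t$.
Define a norm on $H_k$ by
\[
\log\|s\|:=\max_j\big(\log|s|(x_j)-kt_j\big).
\]
For $s\neq0$ the numbers $\log|s|(x_j)$ are rational. The maximum is therefore
attained at exactly one $j$, the \emph{index} of $s$, which is determined by
$\log\|s\|$ modulo $\Q$. A product of sections of index $i$ has index $i$.

Since $K$ is complete and discretely valued, $H_k$ has an orthogonal basis. Let
$H_{k,i}$ be the span of the basis elements of index $i$. By orthogonality, every
nonzero $s\in H_{k,i}$ has $\log\|s\|\in-kt_i+\Q$ and hence has index $i$. It
follows that the basis of $H_{k,i}$ is also orthogonal for $s\mapsto|s|(x_i)$.

\begin{lem}\label{l:count}
For generic $t$ we have $\dim H_{k,i}/\dim H_k\to m_i(t)$ as $k\to\infty$. In
particular $\sum_im_i(t)=1$.
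\end{lem}

\begin{proof}
The ratios add up to one and $\sum m_i(t)\leq1$, so it suffices to bound their
upper limits by $m_i(t)$. Write $x_i=x_E$ and $b=b_E$, and consider the
$\tilde K$-vector spaces
\[
F_k:=\{s|_E:\ s\in H_k,\ \log\|s\|\leq-kt_i\}
\]
of rational sections of $k\cL|_E$. They form a graded algebra $F$. By Lemma
\ref{lem:finite}, the sections $s$ in question have poles of order at most $Ck$
along the other components of the special fiber. Choose a section $\tau$ of a
multiple of $\cL$ which vanishes to order at least $C$ along those components,
but not along $E$. Multiplication by $\tau^k$ embeds $F$ in the section ring of a
line bundle on $E$.

Sort the basis elements of $H_{k,i}$ by the class of $\ord_E$ modulo $b$. For
each class that occurs for some $k$, fix a section $\sigma$ of index $i$ in that
class. Multiply the basis elements in the class by $\sigma^{b-1}$ and by suitable
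powers of $\varpi$. This gives sections of index $i$ with $\ord_E=0$ which are
orthonormal for $|\cdot|(x_i)$. Their restrictions to $E$ are therefore linearly
independent elements of $F_{k'}$, where $k'=k+(b-1)\deg\sigma$. There are at most
$b$ classes and $\dim H_k\sim Vk^n/n!$, so
\[
\limsup_k\ \dim H_{k,i}/\dim H_k\leq bV^{-1}\vol(F).
\]

We may assume $\vol(F)>0$. Since $\tilde K$ is perfect, $E$ is geometrically
reduced. Let $E^\alpha$ be its geometric components and $F^\alpha$ the algebra
spanned by the restriction of $F$ to $E^\alpha$. Then
$\vol(F)\leq\sum_\alpha\vol(F^\alpha)$. Take $k$ with $F_k\neq0$ such that
\eqref{eq:fujita} holds for every $F^\alpha$, and lift a basis of $F_k$ to
sections $s_a$. These have index $i$ and $|s_a|(x_i)=1$. So for a large integer
$c$ the metric
\[
\phi=\max\big(k^{-1}\max_a\log|s_a|,\,-c\big)
\]
lies in $\cH_i(t)$. It is induced by a $\Q$-line bundle $\cL'$ on a model
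dominating $\cX$, such that $k\cL'$ is globally generated and has the $s_a$ among
its sections. On the strict transform $E'$ of $E$ we thus have
$F_k\subset H^0(E',k\cL')$. As $\cL'|_{E'}$ is nef, applying \eqref{eq:fujita} on
each geometric component gives
\[
m_i(t)\geq bV^{-1}(\cL'|_{E'})^n\geq bV^{-1}\sum_\alpha(\vol(F^\alpha)-\epsilon).
\]
Let $\epsilon\to0$.
\end{proof}

\begin{lem}\label{lem:cont}
The map $m$ is continuous on $\R^N$, and $\sum_im_i=1$ everywhere.
\end{lem}

\begin{proof}
We may assume $N\geq2$. By (M3), $m_i$ is continuous on $U_i$, and it vanishes
outside $U_i$. Generic points are dense. So it suffices to show that
$m_i(t)\leq C\operatorname{dist}(t,\R^N\setminus U_i)$ for generic $t\in U_i$,
the distance being taken in the maximum norm.

The $x_j$ are inequivalent absolute values on the function field of $X$. By weak
approximation there are a rational function $g\neq0$ and $\gamma>0$ with
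$\log|g|(x_i)\geq\log|g|(x_j)+\gamma$ for all $j\neq i$. Write $g=a'/a$ with
$a,a'\in H_{k_0}$.

Let $0<\theta<m_i(t)/n$ and $l=\lfloor\theta k/k_0\rfloor$. The subspace
$a^lH_{k-lk_0}$ of $H_k$ has codimension at most $(n\theta+o(1))\dim H_k$. By
Lemma \ref{l:count}, for large $k$ it contains a nonzero $s\in H_{k,i}$. Then
$s'=sg^l$ belongs to $H_k$, and for $j\neq i$
\[
k^{-1}\log|s'|(x_i)-t_i>k^{-1}\log|s'|(x_j)-t_j+\gamma l/k .
\]
For a large integer $c$, the metric $\max(k^{-1}\log|s'|,-c)$ thus lies in
$\cH_i(t')$ for all $t'$ within distance $\gamma l/(2k)$ of $t$. Letting
$k\to\infty$ and then $\theta\to m_i(t)/n$ gives the bound with
$C=2nk_0/\gamma$.
\end{proof}

\subsection{Conclusion of the proof of Proposition \ref{prop:m}}

By point 5 and Lemma \ref{lem:finite} we have
$\cE(\psi)\leq\sup\psi\leq\psi(x_i)+C$. Hence $S(t)\leq\min_it_i+C$.

Fix $t,t'$ and metrics $\psi,\psi'\in\cC$ with $\psi\leq t$ and $\psi'\leq t'$ on
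$\Sigma$. Let $\phi$ be given by Lemma \ref{lem:glue}. It is bounded uniformly
for $\epsilon\leq1$, by Lemma \ref{lem:finite}. Since $\sum m_i(t)=1$,
\begin{equation}\label{eq:tv}
\|\MA(\phi)-m(t)\|_{TV}\leq2N\epsilon .
\end{equation}
Point 5 now gives $\cE(\psi')\leq S(t)+\langle m(t),t'-t\rangle+O(\epsilon)$.
Letting $\epsilon\to0$ and taking the supremum over $\psi'$, we get
\[
S(t')\leq S(t)+\langle m(t),t'-t\rangle .
\]
As $m$ is continuous, this proves (M1).

For $\mu\in\cP_+$, the function $S(t)-\langle\mu,t\rangle$ is invariant under
adding constants and is at most $C-\sum\mu_i(t_i-\min_jt_j)$. So it has a
maximum, at which $m(t)=\mu$. Finally, let $\phi\in\cC$, $t'\in U$,
$\lambda\in(0,1)$ and $\phi^i\in\cH_i(t')$. Every element of $\cH$ close enough
to $(1-\lambda)\phi+\lambda\phi^i$ lies in
$\cH_i((1-\lambda)\phi|_\Sigma+\lambda t')$. Hence
$(1-\lambda)\phi|_\Sigma+\lambda t'\in U$, and (M5) follows. \qed

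\section{The key analytic inequalities}\label{sec:key}

In this section $N\geq2$ and $R$ is an upper bound for the diameter of $\Sigma$.
By (M4), the difference of two elements of $U$ is $1$-Lipschitz on $\Sigma$.

By (M3), $m$ is locally Lipschitz on $U$. Call $t\in U$ \emph{regular} if $m$ is
differentiable at $t$, which is the case almost everywhere. At a regular point
put $\nu=m(t)$ and $A=Dm(t)$. By (M1) and (M2), the matrix $A$ is symmetric,
annihilates constants and has nonnegative off-diagonal entries. Thus
\[
(\Delta G)_i:=\frac{(AG)_i}{\nu_i}=\frac1{\nu_i}\sum_jA_{ij}(G_j-G_i)
\]
is a graph Laplacian. It is self-adjoint and nonpositive on $L^2(\nu)$, and
$\int\Delta G\,d\nu=0$. We will use the convex $C^1$ function
\[
\Phi(x):=\begin{cases}x^2/2,&|x|\leq1,\\ |x|-1/2,&|x|\geq1.\end{cases}
\]

\subsection{The case of a bounded Laplacian}

\begin{lem}\label{lem:abp}
Let $t$ be regular and $|\Delta G|\leq\Theta$, where $\Theta\geq1$. There is a
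set $B\subset\Sigma$ with
\[
\nu(B)\leq28\,\Theta^{n-1}\int\Phi(\Delta G)\,d\nu
\]
such that $|G_i-G_j|\leq d_{ij}$ for all $x_i\notin B$ and all $j$.
\end{lem}

\begin{proof}
Put $g=\Delta G$ and $\Psi(x)=(1+x/n)_+^n$. We first note that
\begin{equation}\label{eq:Psi}
0\leq\Psi(x)-1-x\leq6\,\Theta^{n-1}\Phi(x)\qquad(|x|\leq\Theta).
\end{equation}
The lower bound holds by convexity. For the upper bound, use
$\Psi(x)\leq e^x\leq1+x+x^2$ when $|x|\leq1$. When $|x|\geq1$ we have
$|x|\leq2\Phi(x)$. Moreover $\Psi(x)\leq1$ for $x\leq-1$, and
$\Psi(x)\leq ex^n$ for $x\geq1$.

Let $B^+=\{x_i:m_i(t+G)=0\}$. If $x_i\notin B^+$, then (M4) gives
$G_i-G_j\leq d_{ij}$ for all $j$. Also the segment from $t$ to $t+G$ lies in
$U_i$, so by (M3)
\[
m_i(t+G)^{1/n}\leq\nu_i^{1/n}(1+g_i/n).
\]
Since $m(t+G)$ has mass one and $\int g\,d\nu=0$, it follows that
\[
1\leq\int_{\Sigma\setminus B^+}\Psi(g)\,d\nu
\leq1-\int_{B^+}(1+g)\,d\nu+\int(\Psi(g)-1-g)\,d\nu .
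\]
As $1+x\geq\frac12-\Phi(x)$, the inequality \eqref{eq:Psi} yields
$\nu(B^+)\leq14\,\Theta^{n-1}\int\Phi(g)\,d\nu$. Define $B^-$ in the same way
from $-G$, and take $B=B^+\cup B^-$.
\end{proof}

\begin{lem}\label{lem:inv}
At every regular point and for every $G$,
\begin{equation}\label{eq:gap}
-\langle AG,G\rangle\geq\frac1{8R}\Var_\nu(G).
\end{equation}
The map $m:U/\R\to\cP_+$ is a locally bi-Lipschitz homeomorphism.
\end{lem}

\begin{proof}
If $|\Delta G|\leq1/4$, then Lemma \ref{lem:abp} gives $\nu(B)\leq28/32$. So
$B\neq\Sigma$ and $\osc_\Sigma G\leq2R$. By homogeneity,
$\osc_\Sigma G\leq8R\|\Delta G\|_\infty$ for all $G$. An eigenfunction of
$-\Delta$ with mean zero satisfies $\|G\|_\infty\leq\osc_\Sigma G$, so its
eigenvalue is at least $1/(8R)$. This is \eqref{eq:gap}.

The function $S$ is locally $C^{1,1}$ on $U$, and \eqref{eq:gap} holds almost
everywhere. So $S$ is locally strongly concave on the convex set
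$U\cap\{\sum t_i=0\}$. There $m$ is injective and locally bi-Lipschitz onto its
image. It is onto $\cP_+$ by (M5), and open by invariance of domain.
\end{proof}

In particular, the maximizer in the definition of $\phi_h$ exists and is unique
up to a constant (this being trivial for $N=1$).

\subsection{The general case}

We now estimate the difference quotients of $G$ along a coupling. Near an
endpoint of the segment $(1-s)\mu_0+s\mu_1$, one of the two marginals has a large
density with respect to $\nu$. The exponent $1-1/n<1$ below is what will allow us
to integrate up to the endpoints.

\begin{prop}\label{prop:cz}
Let $t$ be regular and $\kappa\geq1$. Let $\pi$ be a coupling of probability
measures $\mu_0,\mu_1$ on $\Sigma$ with $\mu_0\leq4\nu$ and $\mu_1\leq\kappa\nu$.
Then for every $G$
\[
\pi\{(x_i,x_j):|G_i-G_j|>d_{ij}\}\leq122\,\kappa^{1-1/n}\int\Phi(\Delta G)\,d\nu .
\]
\end{prop}

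\begin{proof}
Put $g=\Delta G$, $J=\int\Phi(g)\,d\nu$ and $\theta=\max(1,\mu_1/\nu)^{1/n}$.
Thus $1\leq\theta\leq\kappa^{1/n}$. Let $w\in\R^N$ minimize the coercive convex
function
\[
-\tfrac12\langle A(G+w),G+w\rangle+\int\theta|w|\,d\nu ,
\]
and set $g'=\Delta(G+w)$ and $Z=\{w\neq0\}$. The optimality conditions say that
\[
|g'|\leq\theta\ \text{ on }\Sigma,\qquad
g'=\theta\operatorname{sign}(w)\ \text{ on }Z.
\]

The function $\zeta=\Phi'(g')$ takes values in $[-1,1]$. It equals
$\operatorname{sign}(w)$ on $Z$, because $\theta\geq1$. Hence
$\zeta_i(w_j-w_i)\leq|w_j|-|w_i|$ for all $i,j$, and so
$\zeta\Delta w\leq\Delta|w|$. By convexity,
$\Phi(g')\leq\Phi(g)+\zeta\Delta w$. Integrating, we obtain
\[
\int\Phi(g')\,d\nu\leq J .
\]
On $Z$ we have $\theta\leq2\Phi(g')$. Therefore
\[
\nu(Z)\leq2J,\qquad\mu_1(Z)\leq\int_Z\theta^n\,d\nu\leq2\kappa^{1-1/n}J .
\]

Apply Lemma \ref{lem:abp} to $G+w$ with $\Theta=\kappa^{1/n}$. This gives a set
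$B$ with $\nu(B)\leq28\kappa^{1-1/n}J$. If $x_i\notin B\cup Z$ and
$x_j\notin Z$, then $w_i=w_j=0$ and so $|G_i-G_j|\leq d_{ij}$. The remaining
pairs have $\pi$-measure at most
\[
4\nu(B\cup Z)+\mu_1(Z)\leq122\,\kappa^{1-1/n}J .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:discLp}
Let $t^0,t^1\in\overline U$, $\mu_a=m(t^a)$ and $2<p<\infty$. Then
\[
\|t^1-t^0\|_{p,(\mu_0+\mu_1)/2}\leq10^3\,n\,\frac{p^2}{p-2}\,W_p(\mu_0,\mu_1).
\]
\end{thm}

\begin{proof}
By continuity we may assume $t^0,t^1\in U$. Let $\pi$ be an optimal coupling. Put
$q=p/(p-1)\in(1,2)$, $c_p=122p^2/(p-2)$ and $\bar\mu=(\mu_0+\mu_1)/2$.

\emph{Step 1: the linearized equation.} Let $t$ be a regular point with
$\mu_0\leq4\nu$ and $\mu_1\leq\kappa\nu$, where $\kappa\geq4$. Given $G$, let
$Q=|G_i-G_j|/d_{ij}$, regarded as a function on $\Sigma^2$ vanishing on the
diagonal. Apply Proposition \ref{prop:cz} to $G/\lambda$ and use
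$\Phi(x)\leq\min(|x|,x^2/2)$. This gives
\begin{align*}
\int Q^q\,d\pi
&\leq122\,\kappa^{1-1/n}\int\!\!\int_0^\infty
q\lambda^{q-1}\Phi(\Delta G/\lambda)\,d\lambda\,d\nu\\
&\leq122\,\kappa^{1-1/n}\Big(\frac q{q-1}+\frac q{2(2-q)}\Big)
\int|\Delta G|^q\,d\nu
\ \leq\ c_p\,\kappa^{1-1/n}\int|\Delta G|^q\,d\nu .
\end{align*}
Suppose that $Au=\mu_1-\mu_0$. By the symmetry of $A$ and H\"older's inequality,
\[
\int u\,\Delta G\,d\nu=\int G\,d(\mu_1-\mu_0)\leq\|Q\|_{L^q(\pi)}W_p
\leq c_p\,\kappa^{(1-1/n)/q}\,W_p\,\|\Delta G\|_{L^q(\nu)} .
\]
By \eqref{eq:gap}, $\Delta G$ ranges over all functions of mean zero. Hence
$\|u\|_{p,\nu}\leq c_p\kappa^{(1-1/n)/q}W_p$ by duality. Since
$\bar\mu\leq\kappa\nu$ and $\frac1p+\frac1q(1-\frac1n)\leq1-\frac1{2n}$, we get
\begin{equation}\label{eq:vel}
\|u\|_{p,\bar\mu}\leq c_p\,\kappa^{1-1/(2n)}\,W_p .
\end{equation}

\emph{Step 2: integration.} Let $\mu_s=(1-s)\mu_0+s\mu_1$. By Lemma
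\ref{lem:inv}, the image under $m$ of the set of non-regular points is a null set
in $\cP_+$. By Fubini's theorem there are arbitrarily small vectors $\eta$ with
$\sum\eta_i=0$ such that $t(s):=m^{-1}(\mu_s+\eta)$ is regular for almost every
$s\in[0,1]$. We may assume $\mu_s+\eta\geq\mu_s/2$.

The path $t(s)$ is Lipschitz in $U/\R$, and $A\dot t=\mu_1-\mu_0$ for almost
every $s$. For $s\leq1/2$ we can apply \eqref{eq:vel} to $\dot t$ with
$\kappa=2/s$. For $s\geq1/2$ we do the same with $\mu_0$ and $\mu_1$
interchanged and $\kappa=2/(1-s)$. Thus
\[
\|t(1)-t(0)\|_{p,\bar\mu}\leq2c_pW_p\int_0^{1/2}(2/s)^{1-1/(2n)}\,ds
\leq8n\,c_pW_p .
\]
Let $\eta\to0$, and note that $8\cdot122<10^3$.
\end{proof}

\subsection{Two consequences of the comparison principle}

If $t,t'\in\R^N$ and $\Omega$ is one of the sets $\{t'-t>c\}$ or
$\{t'-t\geq c\}$, then
\begin{equation}\label{eq:comp}
m(t')(\Omega)\leq m(t)(\Omega).
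\end{equation}
Indeed, by (M2) the probability measure $m(\max(t',t+c))$ dominates $m(t')$ on
$\Omega$ and dominates $m(t)$ outside $\Omega$.

\begin{lem}\label{lem:mass}
Let $t^0,t^1\in\overline U$, $\mu_0=m(t^0)$ and $f=t^1-t^0$. For every
$x\in\Sigma$ and $\lambda\in(0,1]$,
\begin{equation}\label{eq:mass}
\mu_0\{y:\ f(y)\geq f(x)-\lambda d(x,y)\}\geq\lambda^n .
\end{equation}
\end{lem}

\begin{proof}
The left hand side is upper semicontinuous in $(t^0,t^1)$, so we may assume
$t^0,t^1\in U$. By (M5) there is $\rho\in U$ with $m(\rho)\{x\}\geq1-\epsilon$.
Put $t'=(1-\lambda)t^1+\lambda\rho$. By (M3),
$m(t')\{x\}\geq\lambda^n(1-\epsilon)$. Then \eqref{eq:comp} gives
$\mu_0(\Omega)\geq\lambda^n(1-\epsilon)$ for
$\Omega=\{t'-t^0\geq(t'-t^0)(x)\}$. Now $t'-t^0=f+\lambda(\rho-t^1)$ and
$\rho-t^1$ is $1$-Lipschitz. So $\Omega$ is contained in the set appearing in
\eqref{eq:mass}.
\end{proof}

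\begin{lem}\label{lem:w1}
Let $t^0,t^1\in\overline U$ and $\mu_a=m(t^a)$. Then
$\osc_\Sigma(t^1-t^0)\leq7\big(R^nW_1(\mu_0,\mu_1)\big)^{1/(n+1)}$.
\end{lem}

\begin{proof}
We may assume that $t^0,t^1\in U$ and that $0$ is a median of $f=t^1-t^0$ for
$\mu_0$. Then $\mu_0\{f<0\}\leq1/2$, and $\mu_1\{f>0\}\leq1/2$ by
\eqref{eq:comp}. These two conditions are symmetric in $t^0$ and $t^1$. So it
suffices to deduce from the second one that $\delta:=\max f$ satisfies
$(\delta/2)^{n+1}\leq3R^nW_1$, since $4\cdot3^{1/(n+1)}\leq7$.

Suppose $\delta=f(x)>0$. Choose $\rho\in U$ with
$m(\rho)\geq1_{\{f>0\}}\mu_1+\frac13\delta_x$, normalized so that
$-R\leq\rho-t^1\leq0$. Put $\lambda=\delta/(2R)\leq1/2$ and
$t'=(1-\lambda)t^1+\lambda\rho$. For $\alpha,\beta\geq0$ we have
$(\alpha+\lambda\beta)^n-\alpha^n\geq\lambda^n((\alpha+\beta)^n-\alpha^n)$.
Hence (M3) gives
\[
m(t')\geq\mu_1+\tfrac13\lambda^n\delta_x\quad\text{on }\{f>0\}.
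\]
The function $g=t'-t^0$ is $1$-Lipschitz and satisfies $f-\delta/2\leq g\leq f$.
For $0\leq c<\delta/2$, the set $\{g>c\}$ therefore contains $x$ and is contained
in $\{f>0\}$. By \eqref{eq:comp}, $(\mu_0-\mu_1)\{g>c\}\geq\lambda^n/3$.
Integration over $c$ yields
\[
W_1\geq\int\min(g_+,\delta/2)\,d(\mu_0-\mu_1)\geq\frac{(\delta/2)^{n+1}}{3R^n}.
\qedhere
\]
\end{proof}

\section{Proof of Theorems \ref{thm:rate}--\ref{thm:exist}}\label{sec:proofs}

\subsection{Passing to the limit}\label{sec:limit}

Let $\Gamma$ be admissible. If it is a point, Theorems \ref{thm:rate}--\ref{thm:unif}
follow from Lemma \ref{lem:dom}, so we assume $R>0$. Choose finite sets
$\Sigma_1\subset\Sigma_2\subset\cdots$ of divisorial points of $\Gamma$ with
dense union. We indicate the dependence of $m$ and $S$ on the finite set by a
superscript.

To treat continuous and discrete solutions together, call a bounded metric $\phi$
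a \emph{weak solution} for a probability measure $\mu$ on $\Gamma$ if
\begin{enumerate}
\item[(i)] $\phi=\sup\{\psi\in\cC:\ \psi\leq\phi\text{ on }\supp\mu\}$, and
\item[(ii)] $m^{\Sigma_j}(\phi|_{\Sigma_j})\to\mu$ weakly as $j\to\infty$.
\end{enumerate}

\begin{lem}\label{lem:weak}
If $\phi\in\cC$ and $\MA(\phi)$ is supported in $\Gamma$, then $\phi$ is a weak
solution for $\MA(\phi)$. A discrete solution $\phi_h$ is a weak solution for
$\mu_h$, provided that $\Sigma_1$ contains its point cloud.
\end{lem}

\begin{proof}
For $\phi\in\cC$, condition (i) is Lemma \ref{lem:dom}. Take positive numbers
$\epsilon_j\to0$ such that $\Sigma_j$ is $\epsilon_j$-dense in $\Gamma$. Apply
Lemma \ref{lem:glue} on $\Sigma_j$ with $\psi=\phi$, $t=\phi|_{\Sigma_j}$ and
$\epsilon=\epsilon_j/\#\Sigma_j$, and call the resulting metric $\phi^{(j)}$.
Then $\phi^{(j)}\geq\phi-\epsilon_j$. By \eqref{eq:d} we have
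$\phi^{(j)}\leq\phi+\epsilon_j$ on $\Gamma$, and hence everywhere by Lemma
\ref{lem:dom}. So $\MA(\phi^{(j)})\to\MA(\phi)$, and \eqref{eq:tv} gives (ii).

Now let $\phi_h$ be defined by the point cloud $\Sigma$ and the vector $t$, so
that $m^\Sigma(t)=\mu_h$. It is bounded by Lemma \ref{lem:finite}. By Lemma
\ref{lem:glue} it equals $t$ on $\Sigma$, which gives (i). We have
$S^{\Sigma_j}(t')\leq S^\Sigma(t'|_\Sigma)$ for all functions $t'$ on $\Sigma_j$.
Equality holds for $t'=\phi_h|_{\Sigma_j}$, because the two suprema are then
taken over the same set. So the gradients agree at that point, which means that
$m^{\Sigma_j}(\phi_h|_{\Sigma_j})=\mu_h$.
\end{proof}

Taking $\Gamma=\Sigma$ finite in the lemma, we see that
\begin{equation}\label{eq:consistent}
m^\Sigma(\phi|_\Sigma)=\MA(\phi)\qquad
\text{if }\phi\in\cC\text{ and }\supp\MA(\phi)\subset\Sigma .
\end{equation}
Together with Lemmas \ref{lem:dom} and \ref{lem:inv}, this shows that a solution
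in $\cC$ of $\MA(\phi)=\mu_h$ equals $\phi_h$ up to a constant.

\subsection{Proof of Theorems \ref{thm:Lp} and \ref{thm:unif}}

We prove both theorems for arbitrary weak solutions $\phi_0,\phi_1$. Put
$f=\phi_1-\phi_0$. By (i), the function $f$ is $1$-Lipschitz on $\Gamma$ and
\begin{equation}\label{eq:sup}
\sup_{\Xan}f=\max_{\supp\mu_0}f,\qquad\inf_{\Xan}f=\min_{\supp\mu_1}f .
\end{equation}
The family in (i) is stable under maxima. So $\phi_a|_{\Sigma_j}$ is a limit of
restrictions of elements of $\cC$, and lies in $\overline U$ by (M5).

On the compact metric space $\Gamma$, weak convergence implies convergence in
$W_p$ for $p<\infty$. By (ii) we can thus pass to the limit in Theorem
\ref{thm:discLp} and Lemma \ref{lem:w1}. In view of \eqref{eq:sup}, this proves
Theorem \ref{thm:Lp} and Theorem \ref{thm:unif}(c). The set in \eqref{eq:mass} is
closed, so that inequality also passes to the limit when
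$x\in\bigcup_j\Sigma_j$. By density it then holds for all $x\in\Gamma$.

For (a) and (b) we may assume $\mu_0\neq\mu_1$, by (c). Given $p>2$, we use
Theorem \ref{thm:Lp} to add a constant to $f$ so that
\begin{equation}\label{eq:norm}
\|f\|_{L^p(\mu_a)}\leq\Lambda:=2\cdot10^3\,n\,\frac{p^2}{p-2}\,W_p\qquad(a=0,1).
\end{equation}
By symmetry it is enough to bound $\sup f$.

\emph{Proof of (a).} Take $\lambda=W_\infty/R$ and $p=3+n\log(1/\lambda)$. Apply
\eqref{eq:mass} at a maximum point of $f$. It shows that
$f\geq\sup f-W_\infty$ on a set of $\mu_0$-measure at least $\lambda^n$. Hence
\[
\sup f\leq W_\infty+\lambda^{-n/p}\Lambda\leq W_\infty+e\Lambda .
\]
Since $p^2/(p-2)\leq3p$ and $W_p\leq W_\infty$, this proves (a).

\emph{Proof of (b).} For $0<\lambda\leq1$, let $\ell(\lambda)$ be the largest $c$
with $\mu_0\{f\geq c\}\geq\lambda^n$. By \eqref{eq:sup},
$\ell(\lambda)\to\sup f$ as $\lambda\to0$. By \eqref{eq:norm},
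$\ell(\lambda)\leq\lambda^{-n/p}\Lambda$.

Let $\lambda\leq1/3$ and $r=M\lambda^{-n/p}$. Then
$\mu_0\{d(o,\cdot)>r\}<\lambda^n$, so there is $x\in\Gamma$ with
$f(x)\geq\ell(\lambda)$ and $d(o,x)\leq r$. Apply \eqref{eq:mass} at $x$ with
$3\lambda$ in place of $\lambda$, and discard the points $y$ with $d(o,y)>r$.
This gives
\[
\mu_0\{f\geq\ell(\lambda)-6\lambda r\}\geq(3\lambda)^n-\lambda^n\geq(2\lambda)^n .
\]
In other words, $\ell(\lambda)\leq\ell(2\lambda)+6M\lambda^{1-n/p}$. As $p>n$, we
can sum this inequality over $\lambda,\lambda/2,\lambda/4,\dots$ to get
\[
\sup f\leq\lambda^{-n/p}\Lambda+C_{n,p}M\lambda^{1-n/p}.
\]
Since $W_p\leq2M$, we may take $\lambda=W_p/(6M)$, and (b) follows. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

The function $h\mapsto h(1+\log(R/h))$, extended by $0$ at $0$, is continuous and
increasing on $[0,R]$. Two discretizations of $\mu$ satisfy
$W_\infty(\mu_h,\mu_{h'})\leq\min(R,h+h')$. Take $\Sigma_1$ to contain both point
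clouds, and apply (a) to the weak solutions $\phi_h$ and $\phi_{h'}$. This shows
that along a sequence of discretizations with $h'\to0$, the metrics $\phi_{h'}$
converge uniformly modulo constants. Call the limit $\phi_\mu$. Letting $h'\to0$
in the same inequality gives the stated bound, which determines $\phi_\mu$ up to
a constant. If $\phi\in\cC$ solves \eqref{eq:ma}, then (a) applied to $\phi$ and
$\phi_{h'}$ shows that $\phi-\phi_\mu$ is constant. \qed

\subsection{Proof of Theorem \ref{thm:exist}}

Any finite union of skeleta and divisorial points is contained in a skeleton
\cite{bfj16}. So $\mu$ is carried by an increasing union of skeleta $\Gamma_j$
containing $o$. Put
\[
\mu_j=1_{\Gamma_j}\mu+(1-\mu(\Gamma_j))\delta_o .
\]
By \cite{bfj15,bgjkm} there is $\phi_j\in\cC$ with $\MA(\phi_j)=\mu_j$ and
$\phi_j(o)=0$. The $p$th moments of the $\mu_j$ are bounded by that of $\mu$. For
$l\geq j$,
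\[
W_p(\mu_j,\mu_l)^p\leq\int_{\Xan\setminus\Gamma_j}d(o,\cdot)^p\,d\mu ,
\]
which tends to zero as $j\to\infty$. By Theorem \ref{thm:unif}(b), the $\phi_j$
converge uniformly to some $\phi\in\cC$. Then $\MA(\phi)=\lim\mu_j=\mu$. \qed

\subsection{Formulation in terms of intersection theory}

The inequality \eqref{eq:gap} is a quantitative form of the Hodge index theorem
for vertical divisors \cite{yz}.

\begin{cor}\label{cor:hodge}
Let $\cL$ be an ample $\Q$-line bundle extending $L$ on a model with special
fiber $\sum b_EE$. Let $\nu$ be the Monge-Amp\`ere measure of the induced metric,
and let $R>0$ bound the diameter of $\Sigma=\{x_E\}$. Then every vertical
$\Q$-Cartier divisor $D=\sum f_Eb_EE$ satisfies
\[
-(D^2\cdot\cL^{n-1})\geq\frac{(L^n)}{8nR}\Var_\nu(f).
\]
\end{cor}

\begin{proof}
Let $t$ be the restriction to $\Sigma$ of the metric of $\cL$. For small rational
$\epsilon$, the $\Q$-line bundle $\cL+\epsilon D$ is ample and its metric
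restricts to $t+\epsilon f$. By \eqref{eq:consistent}, $t\in U$ and
\[
\langle m(t+\epsilon f)-m(t),f\rangle
=\epsilon\,nV^{-1}(D^2\cdot\cL^{n-1})+O(\epsilon^2).
\]
The map $m$ is Lipschitz near $t$ and \eqref{eq:gap} holds almost everywhere. So
the left hand side is at most $-\epsilon(1-o(1))\Var_\nu(f)/(8R)$ as
$\epsilon\downarrow0$.
\end{proof}

\section{The toric setting}

Let $(X,L)$ be the toric variety of a lattice polytope $Y\subset\R^n$. The
monomial valuations form a copy of $\R^n$ in $\Xan$, whose rational points are
divisorial. In the standard trivialization of $L$, each $k^{-1}\log|s|$ restricts
on $\R^n$ to a maximum of affine functions with slopes in $Y$. It follows that
\[
d(x,x')=\max_{y\in Y}\langle x-x',y\rangle-\min_{y\in Y}\langle x-x',y\rangle .
\]
In particular, cubes in $\R^n$ are admissible.

By \cite[Chapter 4]{bps}, the Legendre transform identifies toric metrics
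$\phi\in\cC$ with continuous convex functions $\psi$ on $Y$. Under this
identification $\osc(\phi_1-\phi_0)=\osc_Y(\psi_1-\psi_0)$, and $\MA(\phi)$ is
the push-forward by $\nabla\psi$ of the normalized Lebesgue measure on $Y$. Our
scheme is then the one studied in \cite{be}, for a constant density on $Y$.

\subsection{Sharpness of the rate}

\begin{prop}\label{prop:sharp}
For every $n\geq3$ there are a smooth toric pair $(X,L)$ of dimension $n$ and an
admissible set $\Gamma$ with the following property. For every integer $J\geq1$,
some probability measure $\mu$ on $\Gamma$ has a discretization with
\[
h\leq2\cdot8^{-J}\qquad\text{and}\qquad\osc(\phi_h-\phi_\mu)\geq J\,8^{-J}/14 .
\]
\end{prop}

\begin{proof}
Let $Y=[-1,1]\times\{y_2,y_3\geq0,\ y_2+y_3\leq1\}\times[0,1]^{n-3}$ and
$\Gamma=[-2,2]^n$. Put $z=y_2+y_3$, $\epsilon=8^{-J}$ and
$\ell_j(y_1)=(13+9(-1)^jy_1)/14$. Define
\[
\psi_0=\epsilon\sum_{j=1}^J(8^jz-1)_+,\qquad
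\psi_1=\epsilon\sum_{j=1}^J\big(8^jz-\ell_j(y_1)\big)_+ .
\]
On $Y$ we have $2/7\leq\ell_j\leq11/7$. So in both cases the $J$ hyperplanes
where the function bends are disjoint in $Y$, lie in $\{0<z<1\}$, and cut $Y$
into $J+1$ slabs in the same order.

The normalized volume of $\{8^jz\leq\ell_j\}$ is $64^{-j}$ times the mean of
$\ell_j^2$ on $[-1,1]$. This mean is $(169+27)/196=1$. Hence corresponding slabs
have the same volume. On corresponding slabs the gradients of $\psi_0$ and
$\psi_1$ are rational points of $\Gamma$. They differ only in the first
coordinate, and by at most $9\epsilon/14$, because the signs alternate. Gradients
on different slabs have different second coordinates.

Thus the Monge-Amp\`ere measure associated with $\psi_0$ is a discretization of
the measure $\mu$ associated with $\psi_1$, with $h\leq9\epsilon/7$. Finally,
$\psi_1-\psi_0$ vanishes where $z=0$, and it equals $J\epsilon/14$ where $z=1$
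and $y_1=0$.
\end{proof}

\subsection{The moment condition}

Let $X=\PP^n$ with $n\geq2$, let $Y$ be the standard simplex, and put
$z=\sum y_i$. The function $\psi=\log\log(e^2/z)$ is convex and unbounded on $Y$,
while $\nabla\psi\in L^n(Y)$. The push-forward $\mu$ of the normalized Lebesgue
measure by $\nabla\psi$ therefore has a finite moment of order $n$. By the
uniqueness of optimal transport maps, \eqref{eq:ma} has no continuous toric
solution. So the toric version of Theorem \ref{thm:exist} fails for $p=n$.

\end{document}
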